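\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tH}{\widetilde H}

\begin{document}

\title{Computing Near-Optimal Tolls for Parallel Servers and Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who differ in their sensitivity to delay choose among $N$ parallel servers, each charging a single admission price. Bodas, Ganesh and Manjunath showed that the Pigouvian tolls of a welfare-optimal allocation support it as an equilibrium. Their theorem takes the optimum as given, and they left open whether it can be found efficiently. We prove a constructive version. For non-negative, continuous, strictly increasing delay functions and any known distribution of sensitivities on $[1,\rho]$, we compute prices under which every Wardrop equilibrium costs at most $1+\eps$ times the optimum. After a doubling search for the scale of the optimum, this takes $N^{1+o(1)}\exp(O(\eps^{-1/2}\log^2(\rho/\eps)))$ arithmetic operations and oracle calls. Under the exponential time hypothesis, the exponent $\eps^{-1/2}$ is optimal up to logarithmic factors for every fixed $\rho>1$, even with convex polynomial delays. Unless $\mathrm{P}=\mathrm{NP}$, the running time can be polynomial neither in $1/\eps$ nor in $\log\rho$.
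\end{abstract}

\section{Introduction}

An operator runs several servers that offer the same service, and each becomes slower as it attracts more traffic. The servers might be machines in a data centre, roads between two towns, or clinics. Customers attach different monetary values to their time; we call this value a customer's {\bf delay sensitivity}. The operator knows how sensitivities are distributed but cannot tell customers apart, so it posts one admission price per server. Each customer then minimizes price plus the monetary cost of delay, and the outcome is a {\bf Wardrop equilibrium}. The operator wants this outcome to have a small {\bf social cost}, which is the total delay weighted by sensitivity.

The main theorem of Bodas, Ganesh and Manjunath~\cite{BGM} says that such prices exist. Given an optimal allocation, charge at each server the externality that one more customer would impose there; the allocation is then an equilibrium. To use this theorem, the operator must first find a global optimum of a non-convex problem. It is shown in~\cite{BGM} that the optimum sorts customers by sensitivity, but this determines neither the order of the servers, for which there are $N!$ candidates, nor the points at which the population is divided. Finding an efficient algorithm, or proving hardness, is posed there as an open problem.

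Our first contribution removes the need to be given an optimum. When the ratio $\rho$ of the largest to the smallest sensitivity is bounded, we compute prices all of whose equilibria are within a factor $1+\eps$ of optimal. Apart from an initial search for the scale of the costs, the number of operations is almost linear in $N$ and exponential in $\eps^{-1/2}\log^2(1/\eps)$. The delay functions must be continuous and strictly increasing, but need not be convex or differentiable. The distribution of sensitivities is otherwise arbitrary.

Our second contribution shows that little more is possible. For every fixed $\rho>1$, exact optimization is NP-hard, and the exponential time hypothesis (ETH) rules out improving the exponent $\eps^{-1/2}$ by more than logarithmic factors. If $\rho$ is unrestricted, then even a factor $\rho^{1-\sigma}$ is NP-hard to achieve, for any fixed $\sigma\in(0,1)$.

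After a review of related work, Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses what remains open.

\subsection{Related Work}

Charging for externalities goes back to Pigou~\cite{Pigou}, and the convex program for Wardrop equilibria to Beckmann \emph{et al.}~\cite{Beckmann}. For heterogeneous users, Cole \emph{et al.}~\cite{Cole}, Fleischer \emph{et al.}~\cite{FJM}, Karakostas and Kolliopoulos~\cite{KK} and Yang and Huang~\cite{YH} obtained class-independent tolls that minimize \emph{unweighted} total delay in networks. With finitely many classes, such tolls come from a linear program once the target loads are known. For unweighted delay and convex delay functions, the target loads solve a convex program. For the weighted objective considered here, finding them is the main difficulty.

Marginal-cost pricing for the weighted objective was studied in networks by Yang and Huang~\cite{YH}, and by Engelson and Lindberg~\cite{EL}, who emphasized its non-convexity; see also Clark \emph{et al.}~\cite{Clark} for elastic demand. Borst~\cite{Borst} found the sorted structure of the optimum for parallel $M/G/1$ queues. More recently, Fujishima~\cite{Fuji} exhibited a saddle point of the weighted objective on two links, and designed adaptive tolls for a planner who already knows the optimum. Su \emph{et al.}~\cite{Su} obtained a convex welfare problem when heterogeneity is additive rather than a multiplier of delay. Paccagnan and Gairing~\cite{PG} determined the approximation factors achievable by taxes in atomic congestion games, where users share a common sensitivity. We know of no earlier approximation scheme or hardness result for the problem of~\cite{BGM}.

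Several of our tools come from elsewhere. Trimming the states of a dynamic program is due to Ibarra and Kim~\cite{IK}, and merging trimmed lists along a balanced tree is standard for knapsack problems~\cite{Chan}. The square root in our exponent reflects the quadratic error of piecewise linear approximation of convex functions~\cite{Rote}. Chen, Tao and Verschae~\cite{CTV} obtained an exponent of this order, and a nearly matching ETH bound, for $\ell_q$-norm load balancing of indivisible jobs on identical machines. The combinatorial part of our first reduction is in the style of the hardness proof for graph balancing~\cite{EKS}. The new ingredients are a way to confine each server to a short range of customer classes while still serving all the demand, and an encoding of discrete choices by convex delay functions.

\section{Model and Results}
\label{sec:model}

Customers arrive at rate $\eta>0$, and their sensitivities have distribution function $F$. We choose the unit of money so that $F$ is supported in $[1,\rho]$. Server $j\in\{1,\dots,N\}$ has a continuous, strictly increasing delay function $D_j:[0,\bar x_j)\to[0,\infty)$, where $0<\bar x_j\le\infty$. If $\bar x_j$ is finite, then $D_j$ tends to infinity there and is taken to be infinite from there on. We assume that $\eta<\sum_j\bar x_j$. This is the model of~\cite{BGM} without its differentiability assumption.

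An \emph{allocation} is a decomposition of the measure $\eta\,dF$ into non-negative measures $\bl_1,\dots,\bl_N$. The load $x_j$ of server $j$ is the mass of $\bl_j$, and the social cost is
\[
\U=\sum_j\overline\lambda_jD_j(x_j),\qquad \overline\lambda_j=\int\beta\,d\bl_j(\beta).
\]
Its minimum is denoted by $\OPT$. The allocation is a Wardrop equilibrium for prices $c_1,\dots,c_N$ if
\begin{equation}\label{eq:wardrop}
c_j+\beta D_j(x_j)\le c_i+\beta D_i(x_i)\quad\text{for all $i,j$ and all }\beta\in\operatorname{supp}\bl_j .
\end{equation}
Prices are \emph{$\eps$-optimal} if they have an equilibrium and all their equilibria satisfy $\U\le(1+\eps)\OPT$. Theorem~1 of~\cite{BGM} states that, for continuously differentiable delays with positive derivative, an optimal allocation is an equilibrium for its Pigouvian tolls $c_j=\overline\lambda_jD_j'(x_j)$.

We first reduce the choice of prices to a choice of loads. Let $q(r)=\inf\{\beta:\eta F(\beta)\ge r\}$ for $0<r\le\eta$. Put $q(0)=1$, and $q(r)=\rho$ for $r>\eta$. For any vector $x$ with $0\le x_j<\bar x_j$, define
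\begin{equation}\label{eq:V}
H(r)=\int_0^rq(s)\,ds,\qquad R_x(t)=\sum_{j:D_j(x_j)>t}x_j,\qquad V(x)=\int_0^\infty H(R_x(t))\,dt .
\end{equation}
Call $x$ \emph{feasible} if $\sum_jx_j=\eta$. The next lemma collects, in the form we need, facts that are essentially known~\cite{BGM,Cole,EL}.

\begin{lemma}\label{lem:loads}
\begin{enumerate}
\item[(a)] The least social cost of an allocation with feasible loads $x$ is $V(x)$.
\item[(b)] For given prices, all equilibria have the same loads $x$, and social cost $V(x)$.
\item[(c)] Let $x$ be feasible. Number the servers so that $d_j=D_j(x_j)$ is non-increasing, and put $s_j=x_1+\dots+x_j$. Then the non-negative prices
\begin{equation}\label{eq:prices}
c_1=0,\qquad c_{j+1}=c_j+q(s_j)(d_j-d_{j+1})
\end{equation}
have an equilibrium with loads $x$.
\end{enumerate}
\end{lemma}

Formula~\eqref{eq:prices} extends Pigouvian pricing to loads that need not be optimal. To see this, suppose that the assumptions of~\cite{BGM} hold, the support of $F$ is an interval, and $x$ is optimal and uses every server. In the sorted optimal allocation, a customer of sensitivity $q(s_j)$ must be indifferent between servers $j$ and $j+1$ under the Pigouvian tolls. Those tolls therefore agree with~\eqref{eq:prices} up to an additive constant.

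Next we specify how an algorithm accesses an instance. Write $w_j(x)=xD_j(x)$, which is an increasing bijection from $[0,\bar x_j)$ to $[0,\infty)$. An \emph{operation} is an arithmetic step, a comparison, the integer part of a number or of a logarithm, or one of the following oracle calls:
\begin{itemize}
\item evaluate $D_j$, $F$ or $q$ at a point;
\item given $z>0$ and $\delta\in(0,1]$, return a load $x$ with $z\le w_j(x)\le(1+\delta)z$.
\end{itemize}
An instance is \emph{explicit} if the $D_j$ are piecewise rational functions, $F$ is piecewise linear (jumps are allowed), and all data, including breakpoints and finite endpoints, are rational numbers written in binary. The calls can then be answered in polynomial time, the second by bisection. Mean delays in $M/G/1$ and $M/M/k$ queues with rational parameters are of this form.

Our main result is the following.

\begin{theorem}\label{thm:main}
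There is a deterministic algorithm that, given an instance and $\eps\in(0,1/2]$, computes non-negative $\eps$-optimal prices in
\[
N^{1+o(1)}\exp\Bigl(O\bigl(\eps^{-1/2}\log^2(\rho/\eps)\bigr)\Bigr)+O(N|\log\OPT|)
\]
operations. If $F$ is supported on $M$ points, the exponential factor can be replaced by $(M\rho/\eps)^{O(M)}$. On explicit instances, the bit complexity is the corresponding factor times a polynomial in the input length.
\end{theorem}

The implied constants are absolute, and the $o(1)$ term depends only on $N$. The additive term is the cost of finding the order of magnitude of $\OPT$. The rest of the operation count does not depend on how steep the delay functions are, or on how close the system is to capacity. All demand is served, and the guarantee applies to exact equilibria of the true population.

We turn to lower bounds, which concern deterministic algorithms on explicit instances of length $|I|$. We use ETH through its consequence that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$~\cite{IPZ}.

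\begin{theorem}\label{thm:eps}
There is an absolute constant $C$ with the following property. Fix $\rho>1$, and consider instances with finitely many classes in $[1,\rho]$ and convex polynomial delays of degree at most $8$.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $\eps$-optimal prices in time polynomial in $|I|$ and $1/\eps$.
\item[(b)] Under ETH, none finds them in time $\exp\bigl(O(\eps^{-1/2}/\log^C(1/\eps))\bigr)\,|I|^{O(1)}$.
\end{enumerate}
\end{theorem}

Thus, under ETH, the exponent in Theorem~\ref{thm:main} is the right one up to logarithmic factors, however slight the heterogeneity. Dependence on $\rho$ is also unavoidable.

\begin{theorem}\label{thm:rho}
Fix $\sigma\in(0,1)$. Consider instances with two classes, of sensitivities $1$ and $\rho$, and convex, continuously differentiable, piecewise quadratic delays. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time $|I|^{O(1)}$ finds prices with equilibrium cost at most $\rho^{1-\sigma}\OPT$. Under ETH, none does so in time $\rho^{o(1)}|I|^{O(1)}$.
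\end{theorem}

For two classes, Theorem~\ref{thm:main} takes time polynomial in $\rho$, so this dependence is of the right form. The hard instances in both theorems satisfy all the assumptions of~\cite{BGM}.

\section{Proofs}
\label{sec:proofs}

Let $W(x)=\sum_jw_j(x_j)$ be the unweighted total delay. The contribution of server $j$ to $R_x$ is pointwise non-decreasing in $x_j$ and has integral $w_j(x_j)$. The slope of $H$ lies in $[1,\rho]$. Hence $V$ is non-decreasing in each load, and
\begin{equation}\label{eq:lip}
W(x)\le V(x)\le\rho W(x),\qquad |V(x)-V(x')|\le\rho\sum_j|w_j(x_j)-w_j(x_j')| .
\end{equation}
In particular, $V$ is continuous and has compact sublevel sets, so it attains a positive minimum over feasible loads. These facts remain true if $H$ is replaced by any function that vanishes at $0$ and has slope in $[1,\rho]$.

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
(a) With $d_j=D_j(x_j)$, we have $\U=\int_0^\infty\sum_{j:d_j>t}\overline\lambda_j\,dt$. The integrand is the total sensitivity of a subpopulation of mass $R_x(t)$. It is at least $H(R_x(t))$, with equality if that subpopulation consists of the least sensitive customers. Number the servers as in (c), put $s_0=0$, and let $\bl_j$ be the image under $q$ of Lebesgue measure on $(s_{j-1},s_j]$. This \emph{sorted allocation} gives equality for all $t$.

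(b) Delays at an equilibrium are finite, since some server always has finite delay. Let $\bl,\bl'$ be equilibria, with loads $x,x'$ and delays $d,d'$. In $\bl$, each customer minimizes $c_j/\beta+d_j$, so
\[
\sum_j\int(c_j/\beta+d_j)\,d\bl_j\le\sum_j\int(c_j/\beta+d_j)\,d\bl_j' .
\]
Adding the symmetric inequality gives $\sum_j(d_j-d_j')(x_j-x_j')\le0$, and strict monotonicity forces $x=x'$. If $\beta\in\operatorname{supp}\bl_i$ and $\beta'\in\operatorname{supp}\bl_j$, then \eqref{eq:wardrop} gives $(\beta-\beta')(d_i-d_j)\le0$. So the customers whose delay exceeds $t$ are the least sensitive ones, and $\U=V(x)$.

(c) In the sorted allocation, the support of $\bl_j$ lies in $[q(s_{j-1}),q(s_j)]$. For $\beta$ in this interval,
\[
(c_{i+1}+\beta d_{i+1})-(c_i+\beta d_i)=(q(s_i)-\beta)(d_i-d_{i+1})
\]
is non-positive for $i<j$ and non-negative for $i\ge j$. Hence \eqref{eq:wardrop} holds.
\end{proof}

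\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:loads}, it suffices to find $x$ with $\sum_jx_j\ge\eta$ and $V(x)\le(1+\eps)\OPT$. We can then lower the loads until they sum to $\eta$ and apply~\eqref{eq:prices}. The constraint on total load cannot be relaxed, because near capacity a small shortfall may be arbitrarily expensive to repair.

We first group the customers into classes. We then confine each server to a narrow range of delays, and deduce that it needs only about $\eps^{-1/2}$ consecutive classes. A dynamic program exploits this restriction. Throughout,
\[
h=1/\bigl\lceil\sqrt{80/\eps}\,\bigr\rceil,\qquad \alpha=h^2\le\eps/80 .
\]

\paragraph{Step 1: Classes.}

\begin{lemma}\label{lem:classes}
In $O(\alpha^{-1}\log 2\rho)$ operations one can construct $K=O(\alpha^{-1}\log2\rho)$ classes, with sensitivities $1\le\beta_1<\dots<\beta_K\le\rho$ and positive masses $\eta_k$ summing to $\eta$, that have the following properties. Put $r_k=\eta_1+\dots+\eta_k$, and let $\tH$ be the function $H$ of this population.
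\begin{enumerate}
\item[(a)] $H\le\tH\le(1+\alpha)^2H$.
\item[(b)] For $s>0$ and $\Gamma\ge1$, the interval $[s,\Gamma s]$ contains $O(h^{-1}\log(2\rho\Gamma))$ of the points $r_k$.
\item[(c)] If $F$ is supported on $M$ points, then $K\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round each sensitivity up to the nearest number of the form $\min\{(1+\alpha)^i,\rho\}$, with $i\ge0$ an integer, and discard empty classes. The resulting function $H_1$ satisfies $H\le H_1\le(1+\alpha)H$. If a rounded class has sensitivity $\beta$ and occupies the quantile interval $(r',r'']$, give it the label
\[
\bigl(\lfloor\log_{1+h}\beta\rfloor,\ \lfloor\log_{1+h}H_1(r')\rfloor,\ \lfloor\log_{1+h}H_1(r'')\rfloor\bigr),
\]
where $\log0=-\infty$. Each entry is non-decreasing along the classes. Merge classes with equal labels, and give the merged class their mean sensitivity. This replaces $H_1$ by its chord on each merged interval, so $\tH\ge H_1$.

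Suppose that two or more classes merge into $(r',r'']$. The last two entries of their common label are then equal, so $H_1(r'')\le(1+h)H_1(r')$. The slopes of $H_1$ on this interval lie in $[g,(1+h)g]$ for some $g$. For $r$ in the interval,
\[
\tH(r)-H_1(r)\le hg(r-r')\le h\bigl(H_1(r)-H_1(r')\bigr)\le h^2H_1(r).
\]
This proves (a). For (b), note that $s\le H_1\le\rho\Gamma s$ on $[s,\Gamma s]$. The merged classes contained in this interval have distinct labels, whose three entries are monotone and each take $O(h^{-1}\log(2\rho\Gamma))$ values. Since some entry increases from each class to the next, the number of classes is of the same order. Part (c) is immediate.
\end{proof}

Define $\tV$ by~\eqref{eq:V} with $\tH$ in place of $H$, and let $\tV^*$ be its minimum over feasible loads. Set $r_0=0$ and
\[
\delta=1/\lceil\rho K/\alpha\rceil,\quad\text{so that}\quad \rho K\delta\le\alpha\le1/160 .
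\]
Steps 2--4 use a parameter $B>0$, which we call \emph{correct} if $\tV^*\le B\le2\tV^*$.

\paragraph{Step 2: A narrow range of delays for each server.}

Let $\Lambda=(\rho/\eps)\log_2(2N)$.

\begin{lemma}\label{lem:local}
There is a $Q=\Lambda^{O(1)}$ for which the following can be computed in $N\Lambda^{O(1)}$ operations: for each server $j$, a number $\tau_j>0$ and a set $X_j$ of $\Lambda^{O(1)}$ loads such that
\[
\tau_j\le D_j(x)\le Q\tau_j\quad\text{and}\quad w_j(x)\ge\delta^2B/N\qquad\text{for all }x\in X_j .
\]
If $B$ is correct, some $x\in\prod_jX_j$ satisfies $\sum_jx_j\ge\eta$ and $\tV(x)\le\tV^*+14\rho\delta B$.
\end{lemma}

\begin{proof}
\emph{A finite set of test delays.} For positive loads, let
\[
G_x(t)=\int_0^tR_x(s)\,ds=\sum_jw_j(x_j)\min\{1,t/D_j(x_j)\}.
\]
With $\beta_{K+1}=\rho$, we have $\tH(r)=\beta_1r+\sum_{k\le K}(\beta_{k+1}-\beta_k)(r-r_k)_+$. As $R_x$ is non-increasing,
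\begin{equation}\label{eq:dual}
\tV(x)=\beta_1W(x)+\sum_{k=1}^K(\beta_{k+1}-\beta_k)\max_{t\ge0}\bigl(G_x(t)-r_kt\bigr).
\end{equation}
Let $\T=\{i\delta B/r_k:1\le k\le K,\ 1\le i\le4/\delta\}$. Suppose that $W(x')\le4B$, that $W(x')\le W(x)+\theta$, and that $G_{x'}\le G_x+\theta$ on $\T$. We claim that
\begin{equation}\label{eq:compare}
\tV(x')\le\tV(x)+\rho(\theta+\delta B).
\end{equation}
Indeed, $G_{x'}\le4B$, so the $k$th maximum for $x'$ is attained at some $t\le4B/r_k$. Rounding $t$ up to a positive multiple of $\delta B/r_k$ gives a point of $\T$ and loses at most $\delta B$. The coefficients in~\eqref{eq:dual} sum to $\rho$, and the claim follows.

\emph{Construction.} Put $z_\ell=(\delta^2B/N)(1+\delta)^\ell$. Let $L$ be the least integer with $z_L\ge B$, and $p$ the least with $(1+\delta)^p\ge1/\delta$. Then $z_{p-1}<\delta B/N$, so $p\le L$. For each server $j$ and each \emph{level} $\ell=0,\dots,L$, obtain a load $x_{j\ell}$ with
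\[
z_\ell\le w_j(x_{j\ell})\le z_{\ell+1}.
\]
These loads are non-decreasing in $\ell$. The \emph{shape} of $(j,\ell)$ is the integer vector
\[
\Bigl(\bigl\lfloor\delta^{-1}\min\{1,t/D_j(x_{j\ell})\}\bigr\rfloor\Bigr)_{t\in\T}.
\]
All its entries lie in $[0,1/\delta]$ and are non-increasing functions of the single number $D_j(x_{j\ell})$. So there are at most $1+|\T|/\delta$ shapes, and at most $T=(L+1)(1+|\T|/\delta)$ pairs of a level and a shape.

For each level $\ell\ge p$ and each shape, rank the servers that have this shape at level $\ell$ by their \emph{gain} $x_{j\ell}-x_{j,\ell-p}$. \emph{Shortlist} at level $\ell$ the $n_\ell=\lceil2B/z_{\ell-p}\rceil$ of them with the largest gains, or all of them if there are fewer. Let $\ell_j^+$ be the highest level at which $j$ is shortlisted, or $p-1$ if there is none. Since $n_\ell z_\ell\le4B/\delta+2B$,
\begin{equation}\label{eq:caps}
\sum_jz_{\ell_j^+}\le\delta B+T(4B/\delta+2B)\le ZB,\qquad\text{where }Z=7T/\delta .
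\end{equation}
Let $\ell_j^-$ be the highest level $\ell$ with $z_\ell\le\delta z_{\ell_j^+}/Z$, or $0$ if there is none. Define
\[
X_j=\{x_{j\ell}:\ell_j^-\le\ell\le\ell_j^+\},\qquad\tau_j=D_j(x_{j,\ell_j^-}),\qquad Q=2Z/\delta .
\]
On $X_j$, the function $w_j$ varies by a factor of at most $(1+\delta)^2Z/\delta\le Q$. Load and delay increase together, so $D_j$ varies by no larger a factor. The quantities $1/\delta$, $L$, $|\T|$ and $Q$ are all $\Lambda^{O(1)}$, which gives the stated bounds.

\emph{Existence of a good vector.} Let $B$ be correct and let $x^*$ attain $\tV^*$, so that $W(x^*)\le B$. We modify $x^*$ in three stages, none of which decreases the total load.

First, put each server at the lowest level $\ell_j$ with $z_{\ell_j}\ge w_j(x_j^*)$, meaning that its load becomes $x_{j\ell_j}$. Write $\overline W=\sum_jz_{\ell_j}$ for the current levels. At this point $\overline W\le(1+\delta)W(x^*)+\delta^2B\le(1+2\delta)B$. Since $W\le(1+\delta)\overline W$, the value of $W$ has grown by at most $3\delta B$. By~\eqref{eq:lip}, $\tV$ has grown by at most $3\rho\delta B$.

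Second, process the levels $\ell=L,L-1,\dots,p$ in turn, maintaining $\overline W\le2B$. Suppose that a server $j$ is at level $\ell$ but is not shortlisted there. The shortlist for its shape then has $n_\ell$ members, each with gain at least that of $j$. Fewer than $n_\ell$ servers are above level $\ell-p$, because $\overline W\le2B$. So some member $i$ of the shortlist is at level $\ell-p$ or lower. Move $i$ to level $\ell$ and $j$ to level $\ell-p$. By the comparison of gains, the total load does not decrease. Repeat until every server at level $\ell$ is shortlisted there.

Such an exchange raises $\overline W$ by at most $z_{\ell-p}\le\delta z_\ell$, and server $i$ is never moved again. Hence the process ends, and the sum of $z_\ell$ over the exchanges made so far is at most the current $\overline W$. It follows that $\overline W\le(1+2\delta)B+\delta\overline W$ after each exchange, which maintains $\overline W\le2B$.

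Consider the effect of an exchange on $W$ and on $G(t)$, for $t\in\T$. Since $(i,\ell)$ and $(j,\ell)$ have the same shape, the new contribution of $i$ exceeds the old contribution of $j$ by at most $2\delta z_\ell$. The new contribution of $j$ is at most $z_{\ell-p+1}\le2\delta z_\ell$. All the exchanges together therefore raise each of these quantities by at most $8\delta B$. By~\eqref{eq:compare}, applied once to the whole stage, they raise $\tV$ by at most $9\rho\delta B$. Now $\ell_j\le\ell_j^+$ for all $j$.

Third, raise each server that is below level $\ell_j^-$ to that level. By~\eqref{eq:caps}, this adds at most $2\delta B$ to $W$, and hence at most $2\rho\delta B$ to $\tV$. The resulting vector lies in $\prod_jX_j$, and the three increases sum to at most $14\rho\delta B$.
\end{proof}

\paragraph{Step 3: A short range of classes for each server.}

Say that class $k$ is \emph{available} to server $j$ if
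\begin{equation}\label{eq:avail}
r_{k-1}\tau_j\le2B\quad\text{and}\quad r_kQ\tau_j\ge\delta B .
\end{equation}
The classes available to $j$ are consecutive, and all but the last have $r_k\in[\delta B/(Q\tau_j),\,2B/\tau_j]$. By Lemma~\ref{lem:classes}(b), each server has at most $\kappa$ available classes, where
\begin{equation}\label{eq:kappa}
1\le\kappa\le K,\qquad \kappa=O(\eps^{-1/2}\log\Lambda).
\end{equation}

A \emph{plan} for server $j$ consists of a load $x_j\in X_j$ and amounts $y_{jk}\ge0$ with $\sum_ky_{jk}\le x_j$. The amounts must be multiples of $\delta x_j/K$, and zero for unavailable classes. The \emph{value} of the plan is
\begin{equation}\label{eq:value}
D_j(x_j)\Bigl(\sum_k\beta_ky_{jk}+\rho\bigl(x_j-\sum_ky_{jk}\bigr)\Bigr).
\end{equation}
Thus load not attributed to a class is counted at the highest sensitivity. The plan's \emph{usage} of class $k$ is $y_{jk}+\delta\eta_k/N$ if $k$ is available to $j$, and $0$ otherwise. The added term keeps positive usages away from zero. A plan for a set of servers consists of one plan for each; its total load, value and usages are the corresponding sums.

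\begin{lemma}\label{lem:plans}
\begin{enumerate}
\item[(a)] If a plan for all servers has loads $x$, value $v$, and usage at most $(1+3\delta)\eta_k$ for each $k$, then $\tV(x)\le(1+3\alpha)v$.
\item[(b)] If $B$ is correct, some plan for all servers has total load at least $\eta$, value at most $\tV^*+17\alpha B$, and usage at most $(1+\delta)\eta_k$ for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide every $y_{jk}$ by $1+3\delta$. The sum of the expressions~\eqref{eq:value} grows by at most $3\rho\delta W(x)\le3\alpha v$, and now $\sum_jy_{jk}\le\eta_k$. For each $t$, the servers with delay above $t$ carry load $R_x(t)$. At most $\eta_k$ of this is attributed to class $k$, and the unattributed part is counted at $\rho$. Its total counted sensitivity is therefore at least $\tH(R_x(t))$. Integrating over $t$ proves (a).

(b) Take $x$ from Lemma~\ref{lem:local}; then $W(x)\le\tV(x)\le2B$. Number the servers by non-increasing delay $d_j$, put $s_j=x_1+\dots+x_j$, and let $y_{jk}$ be the length of $(s_{j-1},s_j]\cap(r_{k-1},r_k]$. The expressions~\eqref{eq:value} then sum to $\tV(x)$.

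If $y_{jk}>0$, then $r_{k-1}\tau_j\le s_jd_j\le W(x)\le2B$, which is the first condition in~\eqref{eq:avail}. If the second fails, then $d_j\le Q\tau_j<\delta B/r_k$. Setting all such $y_{jk}$ to zero adds at most $\sum_k\rho\eta_k\delta B/r_k\le\rho K\delta B$ to the value. Rounding the other amounts down to multiples of $\delta x_j/K$ adds at most $\rho\delta W(x)\le2\rho\delta B$. The resulting plan has value at most $\tV^*+(16+K)\rho\delta B\le\tV^*+17\alpha B$. Its usage of class $k$ is at most $\eta_k+N\cdot\delta\eta_k/N$.
\end{proof}

\paragraph{Step 4: The dynamic program.}

Order the servers by $\tau_j$ and make them the leaves of a balanced binary tree. Each node is then a set $J$ of consecutive servers. Call a class \emph{open} at $J$ if it is available both to a server in $J$ and to a server outside $J$. By~\eqref{eq:avail}, the servers to which a given class is available are consecutive. An open class is therefore available to the first or the last server of $J$, so at most $2\kappa$ classes are open at $J$.

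Let $\zeta=\delta/(1+\lceil\log_2N\rceil)$. Working up from the leaves, compute a list of plans for each node $J$ as follows.
\begin{enumerate}
\item At a leaf, form all plans for its server. At any other node, form all unions of one plan from each child's list.
\item Discard any plan whose value exceeds $4B$, or whose usage of some class $k$ exceeds $(1+3\delta)\eta_k$.
\item Group the remaining plans by the integer parts of the logarithms, to base $1+\zeta$, of the value and of the usages of the open classes. From each group keep one plan of largest total load.
\end{enumerate}
After the discarding step, values lie in $[\delta^2B/N,4B]$, and the usage of an open class $k$ lies in $[\delta\eta_k/N,2\eta_k]$. Each list thus has $\bigl(O(\zeta^{-1}\log(N/\delta))\bigr)^{2\kappa+1}=\Lambda^{O(\kappa)}$ entries. A leaf starts with at most $|X_j|(1+K/\delta)^\kappa=\Lambda^{O(\kappa)}$ plans. If each plan is stored as its totals and two pointers, the computation takes $N\Lambda^{O(\kappa)}$ operations.

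Suppose that $B$ is correct. Let $\pi$ be the plan of Lemma~\ref{lem:plans}(b), and $\pi_J$ its restriction to $J$. We claim that the list at a node $J$ of height $i$ contains a plan whose total load is at least that of $\pi_J$, and whose value and open usages are at most $(1+\zeta)^{i+1}$ times those of $\pi_J$.

We argue by induction on $i$. At a leaf, take $\pi_J$ as the candidate. Otherwise, take the union of the plans given by the claim at the two children. The candidate has enough load, and its value is at most $(1+\zeta)^i$ times that of $\pi_J$. A class that is open at one child is either open at the other child or unavailable throughout it. Its usage is therefore also at most $(1+\zeta)^i$ times that in $\pi_J$. This covers all classes open at $J$. A class that is open at neither child is used in at most one of them, where it has already passed the discarding step.

Now $(1+\zeta)^i\le e^\delta$, $e^\delta(1+\delta)\le1+3\delta$, and $\pi$ has value at most $2B$. So the candidate is not discarded. The plan kept from its group has at least as much load, and its value and open usages are larger by a factor of at most $1+\zeta$. This proves the claim.

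In particular, for correct $B$ the list at the root contains a plan with total load at least $\eta$ and value at most $e^\delta(1+34\alpha)\tV^*$.

\paragraph{Step 5: Choosing $B$ and concluding.}

Given $z>0$, obtain loads with $z\le w_j(x_j)\le2z$ for all $j$, and say that $z$ \emph{passes} if they sum to at least $\eta$. If $z$ passes, then $\OPT\le2\rho Nz$. If it fails, some optimal load exceeds the corresponding $x_j$, so $\OPT>z$. By doubling or halving from $z=1$, we find a $z$ that fails while $2z$ passes, in $O(|\log\OPT|+\log(2\rho N))$ tests. Then $z<\tV^*\le8\rho Nz$, so one of the numbers $B=2^iz$ with $1\le i\le\lceil\log_2(8\rho N)\rceil$ is correct.

Run Steps 2--4 for each of these numbers. Among all root plans with total load at least $\eta$, choose one of least value. Lemma~\ref{lem:plans}(a) holds for every $B$, so the loads of this plan satisfy
\[
V(x)\le\tV(x)\le(1+3\alpha)e^\delta(1+34\alpha)(1+\alpha)^2\,\OPT\le e^{40\alpha}\OPT\le(1+\eps)\OPT .
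\]

Apart from the initial search, we have used $N\Lambda^{O(\kappa)}$ operations. Write $n=\log_2(2N)$. By~\eqref{eq:kappa},
\[
\kappa\log\Lambda=O\bigl(\eps^{-1/2}\log^2(\rho/\eps)+\eps^{-1/2}\log^2n\bigr).
\]
If $n\le1/\eps$, the second term is bounded by the first. Otherwise it is at most $\sqrt n\log^2n=o(\log N)$. This gives the first bound in the theorem. If $F$ is supported on $M$ points, then $\kappa\le M$, and $n^M\le\max\{M^{2M},n^{\sqrt n}\}$ gives the second.

On an explicit instance we may take $\eps$ to be a power of $1/2$. Then $|\log\OPT|$ is polynomial in $|I|$. All stored numbers are rational, and are sums of polynomially many products of a bounded number of oracle answers and grid parameters. Their lengths are polynomial in $|I|$ and $\Lambda$, which gives the bound on bit complexity. \qed

\subsection{Proofs of Theorems~\ref{thm:eps} and~\ref{thm:rho}}

The algorithms to be excluded output only prices, so we first show that the cost of given prices can be estimated. Both reductions below have finitely many classes and piecewise polynomial delays on $[0,\infty)$. They satisfy
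\[
D_j(s)-D_j(s')\ge\mu(s-s')^2\qquad(0\le s'\le s\le\eta)
\]
for some $\mu\ge2^{-|I|^{O(1)}}$. Let $y_{jk}$ be the flow of class $k$ to server $j$, and $x_j=\sum_ky_{jk}$. Consider the convex potential~\cite{Beckmann,YH}
\[
\Psi(y)=\sum_j\int_0^{x_j}D_j(s)\,ds+\sum_{j,k}c_jy_{jk}/\beta_k
\]
on the polytope of allocations. The first-order conditions at a minimizer $y^W$ are exactly~\eqref{eq:wardrop}, and they imply
\[
\Psi(y)-\Psi(y^W)\ge\sum_j\int_{x_j^W}^{x_j}\bigl(D_j(s)-D_j(x_j^W)\bigr)ds\ge\frac\mu3\sum_j|x_j-x_j^W|^3 .
\]
The ellipsoid method minimizes $\Psi$ over this polytope in time polynomial in the input and the number of digits of accuracy~\cite{GLS}. Each $w_j$ has Lipschitz constant $2^{|I|^{O(1)}}$ on $[0,\eta]$. By~\eqref{eq:lip} and Lemma~\ref{lem:loads}(b), we can therefore compute the equilibrium cost to within $\xi$ in time polynomial in $|I|$, the length of the prices, and $\log(1/\xi)$.

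\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Take a formula with $m$ clauses of three literals each, with repetitions allowed. Let $n_v\ge1$ be the number of occurrences of variable $v$, so that $\sum_vn_v=3m$. Let $\nu$ be the least number of clauses violated by a truth assignment.

\emph{A placement problem.} We define \emph{slots} $k$ with demands $b_k$. Each of the two literals of $v$ has a slot of demand $n_v$. Each clause has a slot of demand $1$, and there is one spare slot of demand $2m$. Server $j$ has a size $a_j$ and a set $\mathcal A_j$ of allowed slots:
\begin{itemize}
\item Variable $v$ has one server of size $n_v$, allowed in the slots of its two literals.
\item Each literal of $v$ has $n_v$ servers of size $1$, allowed in that literal's slot and in the spare slot. For each occurrence of the literal in a clause, a different one of these servers is also allowed in that clause's slot.
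\end{itemize}
Thus $\sum_ja_j=\sum_kb_k=9m$. Given a placement of some of the servers in allowed slots, let $f_k$ be the total size in slot $k$.

If $\nu=0$, all servers can be placed so that $f_k=b_k$ for every $k$. Put each variable's server in the slot of its true literal, and the unit servers of each false literal in that literal's slot. Of the $3m$ unit servers of true literals, put one in each clause slot and the other $2m$ in the spare slot.

Conversely, every placement satisfies
\begin{equation}\label{eq:deficit}
\sum_k(b_k-f_k)_+\ge\nu .
\end{equation}
To see this, set $v$ true exactly when its server is in the slot of its positive literal. The slot of a false literal then contains only its own unit servers. A violated clause either has an empty slot, or holds a unit server that is missing from the slot of a false literal. Different violated clauses thus account for different units of the deficit.

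\emph{The instance.} Fix a rational $\omega\in(0,1]$ with $(1+\omega)^3\le\rho$, and put $\Delta=\omega/(24m)$. Divide the slots into four groups: positive literals, negative literals, clauses, and the spare slot. Give the slots of group $i\in\{0,1,2,3\}$ positions $t_k$ that start at $1+i\omega/4$ and are spaced $\Delta$ apart. Each group has at most $3m$ slots. So all positions lie in $[1,1+\omega]$, and positions in different groups are at least $\omega/8$ apart. The two or three slots allowed to a server belong to different groups.

For each slot $k$, create a class with sensitivity $\beta_k=t_k^{-3}$ and mass $b_kt_k$. Multiplying all sensitivities by $(1+\omega)^3$ brings them into $[1,\rho]$ and merely rescales costs and prices, so we omit this factor. Writing $u=x/a_j$, let
\[
D_j(x)=u^2+2^{-12}u^2P_j(u),\qquad P_j(u)=\prod_{k\in\mathcal A_j}(u-t_k)^2 .
\]
The polynomial $u^2P_j(u)$ is a product of at most eight factors $u-t$ with $t\in[0,2]$. Its second derivative is non-negative for $u\ge2$, and at most $56\cdot2^6<2^{12}$ in absolute value on $[0,2]$. Hence $D_j''\ge1/a_j^2$. Since $D_j(0)=D_j'(0)=0$, the delay is convex and has positive derivative for $x>0$.

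\emph{The gap.} If $\nu=0$, use the exact placement above, and give each server $j$ in slot $k$ a load $a_jt_k$ of class $k$. Its delay is $t_k^2$, so it contributes $a_j$ to the social cost. Thus $\OPT\le9m$.

Now take any allocation $(y_{jk})$, and put $u_j=x_j/a_j$. For $u,t>0$,
\[
\frac{u^2}{t^3}=\frac3t-\frac2u+\frac{(u-t)^2(u+2t)}{t^3u}\ge\frac3t-\frac2u+\frac{(u-t)^2}{t^3}.
\]
Multiply by $y_{jk}$ and sum over the positive flows. Since $\sum y_{jk}/t_k=9m$, $\sum y_{jk}/u_j\le9m$ and $\beta_k\ge1/8$, we obtain
\begin{equation}\label{eq:excess}
\U\ge9m+\frac18\sum_{j,k}y_{jk}\Bigl[(u_j-t_k)^2+2^{-12}u_j^2P_j(u_j)\Bigr].
\end{equation}
Place server $j$ in slot $k$ if $k\in\mathcal A_j$ and $|u_j-t_k|<\Delta/2$; there is at most one such $k$. Call the flow $y_{jk}$ \emph{misplaced} if $j$ is not placed in $k$.

For misplaced flow, the bracket in~\eqref{eq:excess} is at least $\Delta^2$ times a positive constant depending only on $\omega$. This is clear if $|u_j-t_k|\ge\Delta/2$. Otherwise $k\notin\mathcal A_j$ and $u_j\ge1/2$. Then $u_j$ is at least $\Delta/2$ from every allowed position, and at least $\omega/16$ from all but at most one of them. So $P_j(u_j)\ge(\Delta/2)^2(\omega/16)^4$.

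Let $Y_k$ be the misplaced flow of class $k$. Then $b_kt_k\le f_k(t_k+\Delta/2)+Y_k$. As $t_k\ge1$, inequality~\eqref{eq:deficit} gives
\[
\nu\le\frac{9m\Delta}2+\sum_kY_k\le\frac12+\sum_kY_k .
\]
Hence $\sum_kY_k\ge\nu/2$ whenever $\nu\ge1$. It follows that, for a rational constant $\chi\in(0,1)$ depending only on $\omega$,
\begin{equation}\label{eq:gap}
\OPT=9m\ \text{ if }\nu=0,\qquad \OPT\ge9m+\chi\nu/m^2\ \text{ if }\nu\ge1 .
\end{equation}

\emph{Conclusion.} Let $0<\nu_0\le m$. By~\eqref{eq:gap}, we can distinguish $\nu=0$ from $\nu\ge\nu_0$ by computing $\eps$-optimal prices for $\eps=\chi\nu_0/(36m^3)$ and estimating their equilibrium cost to within $\chi\nu_0/(4m^2)$. Taking $\nu_0=1$ proves (a).

For (b) we use Dinur's quasilinear PCP theorem~\cite{Dinur}, in the following form. There are constants $\gamma,C_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m=O(n\log^{C_0}n)$ clauses, under which satisfiable formulas get $\nu=0$ and unsatisfiable ones get $\nu\ge\gamma m$. With $\nu_0=\gamma m$ we have $\eps^{-1/2}=\Theta(m)$. For $C=C_0+1$, an algorithm as in (b) would decide satisfiability in time $\exp(O(m/\log^Cm))\,n^{O(1)}=2^{o(n)}$, contradicting ETH.
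\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Take an instance of Subset Sum, with positive integers $a_1,\dots,a_N$ of total $A$ and an integer target $0<S<A$. Put $\rho=(2^{10}A^3)^{\lceil1/\sigma\rceil}$. The class of sensitivity $\rho$ has mass $S$, and the class of sensitivity $1$ has mass $2(A-S)$. Writing $u=x/a_j$, let
\[
D_j(x)=u/\rho+(u-1)_+^2+\rho(u-2)_+^2 .
\]

Suppose that some subset sums to $S$. Let its servers carry the sensitive class at $u=1$, and let the others carry the remaining class at $u=2$. This costs at most $S+4(A-S)\le4A$. Hence $\rho^{1-\sigma}\OPT\le\rho/(256A^2)$.

Conversely, put $\theta=1/(4A)$, and suppose that some allocation costs less than $\rho\theta^2/4=\rho/(64A^2)$. No server has $u_j>2+\theta$, since it alone would cost at least $2\rho\theta^2$. Let $S'$ be the sum of $a_j$ over the servers with $u_j\le1+\theta$. All other servers have delay at least $\theta^2$, so together they carry a mass less than $1/4$ of the sensitive class. Therefore
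\[
S-\tfrac14<(1+\theta)S'\le S'+\tfrac14 .
\]
Counting the total load gives
\[
2A-S\le(1+\theta)S'+(2+\theta)(A-S')=2A-S'+\tfrac14 .
\]
As $S$ and $S'$ are integers, these inequalities force $S'=S$.

So, given prices with cost at most $\rho^{1-\sigma}\OPT$, estimating that cost to within $1$ decides Subset Sum. This proves the first assertion. The textbook reduction from a formula with $n$ clauses to Subset Sum has $N=O(n)$ and $A=2^{O(n)}$~\cite{CLRS}. In that case $\rho^{o(1)}=2^{o(n)}$, which proves the second.
\end{proof}

\section{Summary and Discussion}
\label{sec:discussion}

The Pigouvian theorem of~\cite{BGM} turns an optimal allocation into optimal prices. We have shown how to obtain $\eps$-optimal prices without being given that allocation. For a fixed sensitivity ratio $\rho>1$, and assuming ETH, the best possible dependence on the accuracy is exponential in $\eps^{-1/2}$, up to logarithmic factors in the exponent. This answers the question in~\cite{BGM} about the difficulty of the welfare problem: it is NP-hard, but has an efficient approximation scheme when $\rho$ is bounded.

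Some gaps remain. With many classes, our running time is quasi-polynomial in $\rho$, while the lower bound only excludes $\rho^{o(1)}$. Our hard instances use specially constructed convex delays, so particular families such as $M/M/1$ queues may be easier. We have made no attempt to optimize constants, and the algorithm as stated is not intended for practical use.

The results also rely on the operator knowing the delay functions and the distribution of sensitivities. The search for loads uses only $O(\eps^{-1}\log2\rho)$ values of $F$, but the prices~\eqref{eq:prices} use $N-1$ exact quantiles, and we make no claim of robustness to errors in them. Finally, the algorithm uses the fact that customers can be sorted along parallel servers. It would be interesting to know for which other networks an approximation scheme exists.

\end{document}
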